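\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\hD}{\hat{\Delta}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Var}{\mathrm{Var}}

\title{Distributed Learning over Polytopes: Near-Optimal Regret and\\ Communication for Semi-bandits and MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ agents who face the same unknown environment for $T$ rounds and talk through a server. We show that the communication needed to match a centralized learner is governed by the number of constraints of the underlying linear program, and not by the number of unknown parameters. For combinatorial semi-bandits whose action polytope is defined by $D$ equations, such as paths or bipartite matchings on $D$ vertices, we obtain near-minimax regret with $\tO(MD)$ bits. For Markov decision processes with $S$ states, $A$ actions and expected episode length at most $H$, we obtain the minimax regret $\tO(H\sqrt{SAMT})$, for $T$ above a polynomial threshold, with $\tO(MS)$ bits. Up to logarithmic factors this is the cost of broadcasting a single policy, and it is polylogarithmic in both $A$ and $H$. We prove lower bounds that match both communication costs up to logarithmic factors.
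\end{abstract}

\section{Introduction}

Agents that learn the same task can reduce their total regret by a factor of $\sqrt M$ if they pool their observations. Wang, Hu, Chen and Wang~\cite{wang} asked how much data has to be transmitted to get this benefit, and gave two answers. For $d$-dimensional linear bandits, their DELB protocol sends $\tO(Md)$ numbers, about one per agent and unknown parameter. For $K$-armed bandits, their DEMAB protocol sends $O(M\log(MK))$ numbers. The second answer is of a different kind, since it can be exponentially smaller than the number of parameters. In DEMAB each arm is studied by one agent, and most of what is learned is never told to anybody.

Later protocols for richer problems resemble DELB. In tabular reinforcement learning, to our knowledge, all published protocols with near-optimal regret pay at least one number per agent and state-action pair. It is not clear how to do otherwise. A path, a matching or a trajectory combines arms of many different agents, so nobody can study their own arms in isolation. Moreover, the number of samples that an arm deserves depends on the estimates of all the other arms.

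In this paper we identify the quantity behind DEMAB's efficiency. A $K$-armed bandit is a linear program with $K$ variables and \emph{one} equality constraint. We prove that each agent needs only polylogarithmically many bits per constraint. A Markov decision process (MDP) has one constraint per state, so this determines the communication cost of distributed tabular reinforcement learning up to logarithmic factors, when $T$ is large.

\subsection{Problem Setting}

\paragraph{Communication Model} We use the model of~\cite{wang}. There are $M$ agents and a server. Between rounds they can exchange packets without latency, and they share a public random string. The communication cost is the total number of packets, so a broadcast costs $M$. A packet has $O(L)$ bits, where $L$ is the logarithm of the instance size, defined below. Local computation is not restricted. The notation $\tO$ hides powers of $L$.

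\paragraph{Distributed Semi-bandits} There is a set $X$ of $n$ arms and a known family $\mathcal A\subseteq\{0,1\}^X$ of actions. Each action contains at most $m$ arms, and each arm is in some action. We assume that
\[
\cP:=\mathrm{conv}(\mathcal A)=\{q\ge0:\Phi q=b\}
\]
for a matrix $\Phi$ with $D$ rows. Multi-armed bandits have $D=m=1$. For source-sink paths in an acyclic graph, or perfect matchings in a bipartite graph, the arms are the edges and $D$ is the number of vertices. In round $t$, agent $i$ picks an action $a_{t,i}$ and observes the reward of each arm in it. Rewards lie in $[0,1]$ and are independent across arms, agents and rounds. Arm $x$ has a fixed unknown reward distribution with mean $\theta(x)$. We put $L=\ln(2MnT)$ and
\[
REG(T)=\E\sum_{t=1}^T\sum_{i=1}^M\Big(\max_{a\in\mathcal A}\ip{a}{\theta}-\ip{a_{t,i}}{\theta}\Big).
\]

\paragraph{Distributed Reinforcement Learning} There are $S$ states, $A$ actions and an initial state $s_1$. Playing the pair $x=(s,a)$ gives a deterministic reward $r(x)\in[0,1]$ and leads to $s'$ with unknown probability $P(s'|x)$. With the remaining probability the episode ends. A known integer $H$ bounds the expected length of an episode, from any state and under any policy. In each round every agent plays one episode. With $V^*$ the optimal value function, we put $L=\ln(2MSAHT)$ and
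\[
REG(T)=MT\,V^*(s_1)-\E[\text{total reward of all agents}].
\]
There are two standard special cases. In a \emph{discounted} MDP each step ends the episode with probability $1-\gamma=1/H$. In a \emph{finite-horizon} MDP there are $H$ steps, each with its own $S_0$ states and its own kernel, so that $S=S_0H$.

As in~\cite{wang}, our interest is in the regime where $T$ is the dominant parameter.

\subsection{Our Contribution}

Table~\ref{tab} lists our results next to the closest earlier ones.

\paragraph{Distributed Semi-bandits} The protocol DEP (Distributed Exploration over Polytopes) has regret $\tO(\sqrt{mnMT})$ and communication cost $\tO(MD)$. For perfect matchings in $K_{m,m}$, the cost per agent is $\tO(m)$ although there are $m^2$ unknown means. Its core is a procedure that computes an exploration design and splits it into $M$ feasible designs with almost disjoint sampling duties. No participant ever sees the whole design.

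\paragraph{Distributed Reinforcement Learning} The protocol DEP-RL has regret $\tO(H\sqrt{SAMT})$ and communication cost $\tO(MS)$. For finite-horizon MDPs this improves the cost in~\cite{fedqadv} by a factor of $S_0AH^2$, up to logarithms. For discounted MDPs the cost is polylogarithmic in $1/(1-\gamma)$.

\paragraph{Lower Bounds} With fewer than $c_0MD/L$ or $c_0MS/L$ packets respectively, the worst-case regret is $M$ times the single-agent minimax rate. Thus the sharp threshold that~\cite{wang} found at $M$ packets for multi-armed bandits lies in general at $M$ times the number of constraints.

\medskip
Our regret bounds have additive terms that are polylogarithmic in $T$ and polynomial in the other parameters. For MDPs this polynomial has a large degree, which we have not optimized. We make no claim about running time.

\begin{table}[t]
\centering\renewcommand\arraystretch{1.3}
\begin{tabular}{llll}
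\toprule
Setting & Algorithm & Regret & Communication\\
\midrule
Multi-armed bandits & DEMAB~\cite{wang} & $\tO(\sqrt{KMT})$ & $O(M\log(MK))$\\
\midrule
Semi-bandits & DEP (Thm.~\ref{t1}) & $\tO(\sqrt{mnMT})$ & $\tO(MD)$\\
 & Lower bound (Thm.~\ref{t2}) & $o(M\sqrt{mnT})$ & $\tilde\Omega(MD)$\\
\midrule
Finite-horizon MDPs & FedQ-Bernstein~\cite{fedq} & $\tO(\sqrt{H^4S_0AMT})$ & $\tO(M^2S_0^2AH^4)$\\
 & FedQ-Advantage~\cite{fedqadv} & $\tO(\sqrt{H^3S_0AMT})$ & $\tO(MS_0^2AH^3)$\\
 & DEP-RL (Thm.~\ref{t3}) & $\tO(\sqrt{H^3S_0AMT})$ & $\tO(MS_0H)$\\
 & Lower bound (Thm.~\ref{t4}) & $o(M\sqrt{H^3S_0AT})$ & $\tilde\Omega(MS_0H)$\\
\midrule
Discounted MDPs & DEP-RL (Thm.~\ref{t3}) & $\tO(H\sqrt{SAMT})$ & $\tO(MS)$\\
 & Lower bound (Thm.~\ref{t4}) & $o(MH\sqrt{SAT})$ & $\tilde\Omega(MS)$\\
\bottomrule
\end{tabular}
\caption{Leading terms for large $T$. For MDPs, $T$ counts episodes per agent.}
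\label{tab}
\end{table}

\section{Related Work}

The closest work is~\cite{wang}. We borrow two ideas from DEMAB: a burn-in that agents run separately, and a random allocation of arms by public coins. For linear bandits, Amani et al.~\cite{amani} prove an $\Omega(Md)$ lower bound with stochastic contexts and nearly match it, and Salgia and Zhao~\cite{sz} study the number of bits needed. Like that of~\cite{amani}, our lower bound embeds many independent bandits in one instance. We also need the right dependence on the number of arms. Single-agent semi-bandits are analyzed in~\cite{kveton}.

Federated regret minimization in finite-horizon MDPs is studied in~\cite{fedq,fedqadv,labbi,lowcost}. The Q-learning protocols among these have advantages over ours: they are computationally cheap, allow arbitrary initial states, and have much smaller lower-order terms. For discounted MDPs with a generative model, Salgia and Chi~\cite{sc} show that Q-learning with intermittent averaging needs $\tilde\Omega(SA/(1-\gamma))$ bits per agent for any speedup. Their bound concerns a class of algorithms and the task of estimating all of $Q^*$. Theorem~\ref{t3} shows that neither the factor $A$ nor the factor $1/(1-\gamma)$ is inherent to regret minimization.

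Several of our tools are known. Log-barrier exploration generalizes inverse gap weighting~\cite{abe}, and our invariant is modeled on~\cite{falcon}. Cutting planes were used to save communication in~\cite{vww,blikstad}, and Lewis weights in~\cite{vww,ghadiri}. We use the Lewis weight iteration and the contraction argument of Cohen and Peng~\cite{cp}, and the decreasing ridge scheme of~\cite{kapralov}. Our leave-one-out argument is a nonlinear version of the one in~\cite{uniform}. In the MDP part, truncated models with multiplicative accuracy come from~\cite{qiao,batch}, reference value functions appear in~\cite{refadv}, and shifted rounding comes from Saks and Zhou~\cite{saks}.

\section{Main Results for Semi-bandits}

We first describe a single-agent algorithm, and then the DEP protocol. Its guarantees are in Sec.~\ref{s:sbreg} and the lower bound is in Sec.~\ref{s:sblow}. Throughout, $C$ is a sufficiently large constant. ``With high probability'' (w.h.p.) means with failure probability $e^{-C'L}$, where $C'$ can be made as large as we like.

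\subsection{Log-barrier Exploration for a Single Agent}

By linear programming duality, the estimated suboptimality of $q\in\cP$ can be written as $\ip{q}{\hD}$ for a vector $\hD\ge0$ of reduced costs. Given a target accuracy $\eps$, let $\mu$ maximize $\frac1n\sum_x\ln q(x)-\ip{q}{\hD}/\eps$ over $\cP$. First-order optimality gives
\[
\ip{\mu}{\hD}\le\eps,\qquad \sum_x\frac{q(x)}{\mu(x)}\le n\big(1+\ip{q}{\hD}/\eps\big)\quad\text{for all }q\in\cP.
\]
Playing random actions with mean $\mu$ for $\tO(mn/\eps^2)$ rounds therefore estimates the value of every $q$ to within a small fraction of $\eps+\ip{q}{\hD}$. One can then halve $\eps$ and repeat.

There are two obstacles to distributing this algorithm. First, $\mu$ depends on all $n$ entries of $\hD$. Second, if all agents play $\mu$, then all of them hold data on every arm.

\subsection{The DEP Protocol}

Public coins give each arm an independent, uniformly random \emph{owner}, who stores its reduced cost. The following subroutine removes both obstacles. It computes a demand $w(x)$ for each arm and cuts it into $k(x)$ equal \emph{pieces}. The first piece stays with the owner, and each further piece goes to an independent, uniformly random agent. Let $k_i(x)$ be the number of pieces of $x$ that agent $i$ holds.

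Call $\cP=\{q\ge0:\Phi q=b\}$ \emph{regular} if $\|q\|_1\le m$ on $\cP$ and every arm $x$ has $q(x)\ge\beta$ for some $q\in\cP$, where $\beta\ge e^{-O(L)}$. A semi-bandit polytope is regular with $\beta=1$.

\begin{lemma}[\texttt{Design}]\label{design}
Let $\cP$ be regular. Suppose the owner of each arm $x$ holds an $O(L)$-bit number $c(x)\in[1/m,e^{O(L)}]$, where the vector $c$ is independent of the choice of owners and $\min_{q\in\cP}\ip{c}{q}\le2$. With $O(MDL^3)$ packets, the holders of each arm $x$ compute $w(x)>0$ and $k(x)\ge1$, and each agent $i$ computes a point $q_i\in\cP$, so that w.h.p.
\begin{enumerate}
\item $\sum_xq(x)/w(x)\le J(1+\ip{c}{q})$ for all $q\in\cP$, where $J=O(L^2)$;
\item $\sum_{x:k(x)>1}k(x)=O(MDL)$;
\item $\ip{c}{q_i}\le10$ and $q_i(x)\ge\dfrac{M}{14n}\cdot\dfrac{k_i(x)}{k(x)}\,w(x)$ for all $i$ and $x$.
\end{enumerate}
The vectors $w$ and $k$ do not depend on the choice of owners.
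\end{lemma}

Item 1 says that the demands are a good design. Item 2 says that few arms are shared. Item 3 says that each agent can meet its own demands by itself, at low regret.

\texttt{Design} has three steps. First, it maximizes the log-barrier of $O(D)$ sampled arms over the dual feasible set. Every owner can test locally whether adding one of its arms would change that solution much. Most arms pass the test and thereby get a demand, and the step is repeated on the rest. Second, it publishes $\tO(D)$ helper arms, which agents may use to complete their pieces to a feasible point. Third, it cuts up the arms whose Lewis weight is large. A uniform deviation bound and duality then show that every agent has a cheap completion. Appendix~\ref{a:design} has the details.

The protocol also keeps a public dual vector $V\in\R^D$, and $\hD$ is an estimate of the \emph{residual} $\Delta_V=\Phi^\top V-\theta$. A play of $x$ yields an \emph{observation}, namely $(\Phi^\top V)(x)$ minus the reward, whose mean is $\Delta_V(x)$. To \emph{play} $q\in\cP$ is to draw an action with mean $q$.

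\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Protocol 1: Distributed Exploration over Polytopes (DEP)}

Parameters: $\sigma^2=m$ and $\Gamma=CMDmL^4$. Start with $V=0$, $\hD=0$, $\eps=4m$. In each phase:
\begin{enumerate}
\item Round $\hD(x)/\eps$ up to a positive multiple $c(x)$ of $1/m$, and run \texttt{Design}.
\item Let $N=C\sigma^2L^3/\eps^2+\Gamma/\eps$. Agent $i$ plays $q_i$ for $\lceil56nN/M\rceil$ rounds. It credits its observations of $x$ to its pieces of $x$, one piece after another, until each has its quota $\nu(x)=\lceil Nw(x)/k(x)\rceil$.
\item Let $\eta=\eps/(1000m)$. The average of each piece is rounded to precision $\eta$ and given to the owner. The owner averages these numbers, rounds again and adds $\eta$. Call the result $y(x)$.
\item Find a public $v$ such that $\hD'=y+\Phi^\top v\ge0$ and $\min_{q\in\cP}\ip{q}{\hD'}\le\eps/2$ (Lemma~\ref{plan}).
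\item Replace $(V,\hD,\eps)$ by $(V+v,\hD',\eps/2)$.
\end{enumerate}
If a step fails or exceeds its packet budget, the agents stop communicating and play arbitrarily.
\end{minipage}}

\subsection{Regret and Communication Efficiency of DEP}\label{s:sbreg}

\begin{theorem}\label{t1}
DEP has regret $O\big(\sqrt{mnMTL^3}+MnmDL^5\big)$ and communication cost $O(MDL^4)$.
\end{theorem}

We sketch the argument here and give the proof in Appendix~\ref{a:t1}.

\paragraph{Regret} By induction, the error of $\hD$ along any $q$ is at most a quarter of $\eps+\ip{q}{\hD}$. Each agent then loses $O(\eps)$ per round, and a phase has $\tO(mn/\eps^2)$ plays in total once $\eps$ is small.

\paragraph{Communication} There are $O(L)$ phases, and \texttt{Design} dominates the cost of each. In step 3, only the $O(MDL)$ pieces of shared arms have anything to report.

\subsection{Lower Bound}\label{s:sblow}

\begin{theorem}\label{t2}
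Let an action consist of one arm from each of $D$ groups of $K\ge2$ arms, so that $m=D$ and $n=DK$, and let $T\ge2K$. There is a constant $c_0>0$ such that any protocol whose expected communication cost is at most $c_0MD/L$ on every instance has regret $\Omega(M\sqrt{mnT})$ on some instance.
\end{theorem}

The proof is in Appendix~\ref{a:low}. One agent with $MT$ rounds can simulate any protocol, so the case $M=1$ also shows that regret $\Omega(\sqrt{mnMT})$ is unavoidable with unlimited communication.

\section{Main Results for Reinforcement Learning}

\subsection{The Occupancy Polytope}

The \emph{occupancy} of a policy is the vector of expected numbers of plays of each pair in an episode. For a known kernel $\tilde P\le P$, the occupancies of stationary policies form the polytope
\begin{equation}\label{occ}
\cP=\Big\{q\ge0:\ \sum_aq(s,a)-\sum_xq(x)\tilde P(s|x)=\mathbf 1[s=s_1]\ \text{ for all }s\Big\}.
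\end{equation}
The point $q$ corresponds to the policy $\pi(a|s)\propto q(s,a)$. The arms are now the state-action pairs, with $D\le S$, $n\le SA$ and $m=H$. The new difficulty is that the constraint matrix is unknown and far too large to transmit.

\subsection{The DEP-RL Protocol}

We let each agent learn a coarse model separately. One extra packet per agent makes all of them round their models to exactly the same kernel $\tilde P$. Transitions with $\tilde P(s'|x)>0$ are called \emph{kept}, and every other transition to a state is an \emph{exit}. Exits are rare, but ignoring them would cost regret linear in $T$, so they are handed to private single-agent learners.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Protocol 2: DEP-RL}

\emph{Stage 1.} The agents explore separately and agree on a state set $W$ and a kernel $\tilde P$ on $W$ (Lemma~\ref{model}).

\emph{Stage 2.} They run DEP on the polytope~\eqref{occ}, with $V\in\R^W$, $\sigma^2=H^2$ and a sufficiently large $\Gamma=\poly(M,S,A,H,L)$.
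\begin{itemize}
\item To play $q$, follow its policy until the episode ends or exits. After an exit, a single-agent learner (Fact~\ref{learner}) finishes the episode. Each piece has its own learner, and each agent has one more for plays that are credited to no piece.
\item The observation from $x=(s,a)$ is $V(s)-r(x)-Y$. Here $Y=V(s')$ after a kept transition to $s'$, $Y=0$ if the episode ends, and $Y$ is the learner's return after an exit.
\end{itemize}
\end{minipage}}

\subsection{Regret and Communication Efficiency of DEP-RL}

\begin{theorem}\label{t3}
DEP-RL has regret $O\big(H\sqrt{SAMTL^3}\big)+\poly(M,S,A,H,L)$ and communication cost $O(MSL^4)$.
\end{theorem}

\emph{Proof sketch:} The kernel $\tilde P$ is never refined, so its error is eventually much larger than $\eps$. This is harmless because residuals are measured in the true MDP, and $\tilde P$ acts only on the correction $v$, which shrinks with $\eps$. The law of total variance gives $\sigma^2=H^2$. The full proof is in Appendix~\ref{a:t3}.

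\subsection{Lower Bound}

\begin{theorem}\label{t4}
Let $A\ge2$, $H\ge4$ and $T\ge CSA$. Consider either discounted MDPs with $S\ge4$, or finite-horizon MDPs with $S_0\ge4$ and $S=S_0H$. There is a constant $c_0>0$ such that any protocol whose expected communication cost is at most $c_0MS/L$ on every instance has regret $\Omega(MH\sqrt{SAT})$ on some instance.
\end{theorem}

The proof is in Appendix~\ref{a:low}. As before, the case $M=1$ shows that the leading term of Theorem~\ref{t3} is optimal up to the factor $L^{3/2}$.

\begin{thebibliography}{99}\small
\bibitem{abe} N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
\bibitem{amani} S. Amani, T. Lattimore, A. Gy\"orgy and L. Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023.
\bibitem{blikstad} J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. FOCS, 2022.
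\bibitem{uniform} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
\bibitem{cp} M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
\bibitem{grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.
\bibitem{jin} C. Jin, Z. Allen-Zhu, S. Bubeck and M. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
\bibitem{kapralov} M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS, 2014.
\bibitem{kveton} B. Kveton, Z. Wen, A. Ashkan and C. Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
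\bibitem{labbi} S. Labbi, D. Tiapkin, L. Mancini, P. Mangold and E. Moulines. Federated UCBVI: Communication-efficient federated regret minimization with heterogeneous agents. AISTATS, 2025.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{maurer} A. Maurer. A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math., 2003.
\bibitem{qiao} D. Qiao, M. Yin, M. Min and Y.-X. Wang. Sample-efficient reinforcement learning with $\log\log(T)$ switching cost. ICML, 2022.
\bibitem{saks} M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. J. Comput. Syst. Sci., 1999.
\bibitem{sc} S. Salgia and Y. Chi. The sample-communication complexity trade-off in federated Q-learning. NeurIPS, 2024.
\bibitem{sz} S. Salgia and Q. Zhao. Distributed linear bandits under communication constraints. ICML, 2023.
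\bibitem{falcon} D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{vww} S. Vempala, R. Wang and D. Woodruff. The communication complexity of optimization. SODA, 2020.
\bibitem{wang} Y. Wang, J. Hu, X. Chen and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. ICLR, 2020. arXiv:1904.06309.
\bibitem{lowcost} H. Zhang, Z. Zheng and L. Xue. Regret-optimal Q-learning with low cost for single-agent and federated reinforcement learning. NeurIPS, 2025.
\bibitem{batch} Z. Zhang, Y. Jiang, Y. Zhou and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS, 2022.
\bibitem{refadv} Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.
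\bibitem{fedq} Z. Zheng, F. Gao, L. Xue and J. Yang. Federated Q-learning: Linear regret speedup with low communication cost. ICLR, 2024.
\bibitem{fedqadv} Z. Zheng, H. Zhang and L. Xue. Federated Q-learning with reference-advantage decomposition: Almost optimal regret and logarithmic communication cost. ICLR, 2025.
\end{thebibliography}

\appendix

\section{Detailed Description of \texttt{Design} and Proof of Lemma~\ref{design}}\label{a:design}

After a public change of coordinates we may assume in this appendix that the rows of $\Phi$ are orthonormal. Its columns then satisfy $\|\phi(x)\|\le1$, and we have $\|\Phi^\top v\|=\|v\|$ and $\|b\|\le m$. A \emph{public} object is one that every agent can compute from what has been broadcast. Public objects are never transmitted, so they need no rounding.

Our basic primitive is \texttt{Find}. It takes a public order on $X$ and a public condition on an arm and its private number. Each agent sends the first arm that it owns and that satisfies the condition, if there is one, together with the number. The server broadcasts the first of these, which is then \emph{published}. A call costs $O(M)$ packets, and its outcome does not depend on who owns which arm. With a fresh random order it draws a uniform arm among those satisfying the condition. If $j$ arms satisfy the condition, $j+1$ calls list them all.

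\subsection{Cutting Planes}

\begin{lemma}\label{cut}
Let $K\subset\R^D$ be a public convex body within distance $e^{O(L)}$ of the origin. Let each arm impose a constraint $a(x)+\ip{\phi(x)}{v}\ge0$, where $a(x)$ is private and has $O(L)$ bits. For $B\subseteq X$ let $K_B$ be the set of points of $K$ that satisfy the constraints in $B$. Assume that all constraints are strict on some ball in $K$ of radius $e^{-O(L)}$. Let $F$ be a public concave function that is finite and differentiable wherever all constraints are strict, and let $e^{-O(L)}\le\alpha<1$.

Then $O(DL)$ calls of \texttt{Find} publish a set $B$ and determine a public, strictly feasible $\hat v\in K$ such that for every $v\in K_B$ there is $v'\in K_X$ with $F(\hat v)\ge F((1-\alpha)v+\alpha v')$.
\end{lemma}
\begin{proof}
Start from $K$, and let $u$ be the centroid of the current body. If some constraint is not strict at $u$, publish it and intersect the body with it. Otherwise record $u$ and intersect the body with $\{v:\ip{\nabla F(u)}{v-u}\ge0\}$. If this gradient is zero, $u$ is a global maximizer and we are done. A half-space containing the centroid contains at least a $1/e$ fraction of the volume~\cite{grunbaum}. So after $O(DL)$ steps the volume is less than $\alpha^D$ times that of the given ball $Q$.

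Let $\hat v$ be the best recorded point. For $v\in K_B$, the set $(1-\alpha)v+\alpha Q$ lies in $K_B$ and has larger volume than the final body. Hence one of its points was removed, necessarily by a gradient cut. By concavity, $F$ at that point is at most $F(\hat v)$.
\end{proof}

\begin{lemma}\label{plan}
If $\cP$ is regular, $\|y\|_\infty\le e^{O(L)}$ and $\eps\ge e^{-O(L)}$, then step 4 of DEP can be done with $O(MDL)$ packets.
\end{lemma}
\begin{proof}
By duality there is $v^*$ such that $g^*=y-\eta\mathbf 1+\Phi^\top v^*\ge0$ and $\min_{q\in\cP}\ip{q}{g^*}=0$. Then $\ip{q}{g^*}\le2m(\|y\|_\infty+\eta)$ on $\cP$. By regularity, the entries of $g^*$, and hence $\|v^*\|$, are at most $e^{O(L)}$. The constraints $y+\Phi^\top v\ge0$ are strict within distance $\eta/2$ of $v^*$. Apply Lemma~\ref{cut} with a large ball $K$, with $F(v)=-\ip{b}{v}$ and with $\alpha$ small enough. We get a feasible $v$ with $\ip{b}{v}\le\ip{b}{v^*}+\eta$, so that $\min_{q\in\cP}\ip{q}{y+\Phi^\top v}\le(m+1)\eta\le\eps/2$.
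\end{proof}

\subsection{Step 1: Demands}

Define
\[
g_v=c+\Phi^\top v,\qquad G=\{v:\ g_v\ge0,\ \ip{b}{v}\le1\}.
\]
For $q\in\cP$ and $v\in G$,
\begin{equation}\label{weak}
0\le\ip{q}{g_v}=\ip{c}{q}+\ip{b}{v}\le\ip{c}{q}+1.
\end{equation}
So on $G$ we have $\ip{b}{v}\ge-2$ and, by regularity, $g_v(x)\le e^{O(L)}$. Also, $G$ contains the ball of radius $1/(2m)$ around $0$, on which $g_v>0$. In Lemma~\ref{cut} we take $K=\{v:\|v\|\le\Lambda,\ \ip{b}{v}\le1\}$ with a large $\Lambda=e^{O(L)}$, so that $K_X=G$.

For a tuple $U$ of arms let
\[
F_U(v)=\sum_{z\in U}\ln g_v(z),\qquad \|h\|_{U,v}^2=\sum_{z\in U}\frac{\ip{\phi(z)}{h}^2}{g_v(z)^2}.
\]
Let $\lambda(x|U,v)$ be the least $\lambda\in[0,\infty]$ such that $\ip{\phi(x)}{h}^2/g_v(x)^2\le\lambda\|h\|_{U,v}^2$ for all $h$. Write $U+x$ for the tuple $U$ with $x$ appended.

\begin{lemma}\label{stable}
Suppose each of $v,v'\in G$ maximizes $F_U$ or $F_{U+x}$ over $G$ to within $10^{-3}$. If $g_v(x)>0$ and $\lambda(x|U,v)\le10^{-3}$, then $|g_{v'}(x)/g_v(x)-1|\le0.016$ and $\lambda(x|U,v')\le3\lambda(x|U,v)$.
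\end{lemma}
\begin{proof}
It suffices to show that $\|v'-v\|_{U,v}\le1/2$. This gives the first claim by the definition of $\lambda$. It also gives $g_{v'}\le\frac32g_v$ on $U$, and hence the second claim.

Suppose not, and let $u$ be the point of the segment $[v,v']$ with $\|u-v\|_{U,v}=1/2$. Let $F$ and $F'$ be the objectives that $v$ and $v'$ nearly maximize. By concavity $F'(u)\ge F'(v)-10^{-3}$. Since $|\ln(g_u(x)/g_v(x))|\le0.016$, we get $F(u)\ge F(v)-0.017$. For $|t|\le1/2$ we have $\ln(1+t/2)-\frac12\ln(1+t)\ge t^2/13$. Applying this with $t=g_u(z)/g_v(z)-1$ for each $z\in U$,
\[
F\Big(\frac{u+v}2\Big)\ge\frac{F(u)+F(v)}2+\frac1{52}>F(v)+10^{-3}.
\]
This contradicts the choice of $v$.
\end{proof}

Step 1 starts with $R=X$ and repeats the following round until $R$ is empty.
\begin{itemize}
\item Draw and publish $\lceil CL\rceil$ tuples $U$, each made of $t=10^6D$ independent uniform arms of $R$.
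\item For each $U$, apply Lemma~\ref{cut} to $F_U$ with $\alpha=10^{-4}/t$, and call the result $v_U$. Since $g_{(1-\alpha)v+\alpha v'}\ge(1-\alpha)g_v$ for $v'\in G$, the point $v_U$ maximizes $F_U$ over $G$ to within $10^{-3}$.
\item Say that $x$ \emph{passes} $U$ if $\lambda(x|U,v_U)\le10^{-3}$. Remove from $R$ every arm that passes at least half of the tuples. Its owner decides this locally.
\end{itemize}
Let $v_1,\dots,v_J$ be all the points $v_U$ from all rounds, together with $0$, and set
\[
w(x)=\Big(\sum_{j=1}^Jg_{v_j}(x)\Big)^{-1}.
\]
Item 1 of Lemma~\ref{design} is the sum of~\eqref{weak} over $j$.

\begin{lemma}\label{demand}
W.h.p.\ there are $O(L)$ rounds, and $\ip{w}{g_v}\le5n$ for all $v\in G$.
\end{lemma}
\begin{proof}
Fix a round. Let $v^*=v^*(U+x)$ be an exact maximizer of $F_{U+x}$ over $G$, chosen as a function of the multiset $U+x$. If $x$ is uniform in $R$ and independent of $U$, then the entries of $U+x$ are exchangeable.

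The leverage scores of the $t+1$ vectors $\phi(z)/g_{v^*}(z)$, $z\in U+x$, sum to at most $D$. The score of the last one is $\lambda/(1+\lambda)$, where $\lambda=\lambda(x|U,v^*)$. By exchangeability and Markov's inequality it exceeds $10^{-4}$ with probability at most $1/100$. Otherwise $\lambda\le2\cdot10^{-4}$, and Lemma~\ref{stable} with $(v,v')=(v^*,v_U)$ shows that $x$ passes $U$. So all but $|R|/25$ arms of $R$ pass a random tuple with probability at least $3/4$, and w.h.p.\ all those arms are removed. Thus $|R|$ shrinks by a factor of $25$ in each round.

First-order optimality of $v^*$ says that $\sum_{z\in U+x}g_v(z)/g_{v^*}(z)\le t+1$ for every $v\in G$. Put $\bar w(x)=\E_U[1/g_{v^*(U+x)}(x)]$. By exchangeability,
\[
\sum_{x\in R}\bar w(x)g_v(x)\le|R|\qquad\text{for all }v\in G.
\]
By Markov's and Hoeffding's inequalities, w.h.p.\ every $x\in R$ has $1/g_{v^*(U+x)}(x)\le4\bar w(x)$ for more than half of the tuples. A removed arm passes one of these tuples. For that tuple, Lemma~\ref{stable} with $(v,v')=(v_U,v^*)$ gives $w(x)\le1/g_{v_U}(x)\le4.1\,\bar w(x)$. So the arms removed in this round contribute at most $4.1|R|$ to $\ip{w}{g_v}$. The sum over all rounds is at most $5n$.
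\end{proof}

Thus $J=O(L^2)$, Step 1 makes $O(DL^3)$ calls, and $e^{-O(L)}\le w(x)\le m$.

\subsection{Step 2: Helper Arms}

The affine function $F(v)=\ip{w}{g_v}+n(1-\ip{b}{v})$ takes values in $[0,8n]$ on $G$. Each owner rounds the contribution of each of its arms to the $D+1$ coefficients of $F$. The server adds up the agents' sums and broadcasts the result. This costs $O(MD)$ packets and gives a public affine function within $0.1$ of $F$ on $K$, which does not depend on the owners. Apply Lemma~\ref{cut} to it with $\alpha=1/100$. The published set $B$ satisfies
\begin{equation}\label{helper}
\ip{w}{g_v}+n(1-\ip{b}{v})\le\frac{8n+0.2}{0.99}\le9n\qquad\text{for all }v\in K_B.
\end{equation}

\subsection{Step 3: Pieces}

Add a dummy arm with $\phi=0$ and $c=w=1$. With it,~\eqref{helper} holds with $10n$ in place of $9n$. Let $u_x=w(x)\,(\phi(x),c(x))\in\R^{D+1}$, so that $\ip{u_x}{(v,1)}=w(x)g_v(x)$. For weights $1\le k(x)\le e^{O(L)}$ let
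\[
\Sigma(k)=\sum_x\frac{u_xu_x^\top}{k(x)}.
\]
Because of the dummy arm, all eigenvalues of this matrix lie in $[e^{-O(L)},e^{O(L)}]$.

\begin{lemma}\label{lewis}
Let $\tau=1/(CML)$. With $O(DL^3)$ calls, w.h.p.\ one obtains integers $k(x)\ge1$, each computable from $x$, $c(x)$ and public data, such that $u_x^\top\Sigma(k)^{-1}u_x/k(x)^2=O(\tau)$ for all $x$, and $\sum_{x:k(x)>1}k(x)=O(D/\tau)$.
\end{lemma}
\begin{proof}
We first show how to get a public $4$-approximation, in the semidefinite order, of $\Sigma=\Sigma(k)$ for given weights. For $\rho\ge\|\Sigma\|$, the matrix $\rho I$ is a $2$-approximation of $\Sigma+\rho I$. Given a public $2$-approximation $\Sigma'$ of $\Sigma+\rho I$, use public coins to publish each arm independently with probability $p_x=\min\{1,\,CL\,u_x^\top\Sigma'^{-1}u_x/k(x)\}$. These probabilities sum to $O(DL)$. Consider
\[
\frac\rho2I+\sum_{x\text{ published}}\frac{u_xu_x^\top}{k(x)p_x}.
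\]
Its mean is $\Sigma+\frac\rho2I$, and each term with $p_x<1$ is at most $4/(CL)$ times this mean. By the matrix Chernoff bound~\cite{tropp}, it is within a factor $2$ of its mean except with probability $2(D+1)e^{-\Omega(CL)}$. After $O(L)$ halvings $\rho$ is below the least eigenvalue of $\Sigma$. This takes $O(DL^2)$ calls.

Now let $k^{(0)}\equiv1$, let $\Sigma_j$ be such an approximation of $\Sigma(k^{(j)})$, and set
\[
k^{(j+1)}(x)=\max\Big\{1,\sqrt{u_x^\top\Sigma_j^{-1}u_x/\tau}\Big\}.
\]
The numbers $\delta_j=\max_x|\ln(k^{(j+1)}(x)/k^{(j)}(x))|$ satisfy $\delta_0=O(L)$ and $\delta_{j+1}\le\delta_j/2+\ln4$. So $\delta_j\le3$ for a fixed $j=O(\log(2+L))$. Take $k=\lceil k^{(j+1)}\rceil$. Then $\Sigma(k)$ is within a constant factor of $\Sigma_j$, which gives the first claim. If $k(x)>1$, we also get $k(x)=O(1/\tau)\cdot u_x^\top\Sigma(k)^{-1}u_x/k(x)$. The last factor sums to $D+1$ over all $x$.
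\end{proof}

This proves item 2. The owner of an arm with $k(x)>1$ sends $x$ and $c(x)$ to the holders of the other pieces, at a total cost of $O(MDL)$. Nothing computed so far depends on the owners. Hence, conditionally on $c$, $w$, $k$ and $B$, all pieces are assigned to agents independently and uniformly.

\begin{lemma}\label{split}
W.h.p., for every agent $i$ and every $h\in\R^{D+1}$,
\[
\Big|\sum_x\frac{k_i(x)}{k(x)}\ip{u_x}{h}_+-\frac1M\sum_x\ip{u_x}{h}_+\Big|\le\frac1{10M}\sum_x|\ip{u_x}{h}|.
\]
\end{lemma}
\begin{proof}
Give each piece $p$ of $x$ the vector $e_p=\Sigma(k)^{-1/2}u_x/k(x)$. Then $\sum_pe_pe_p^\top=I$ and $\|e_p\|^2\le\tau'$ for some $\tau'=O(\tau)$. Let $n'$ be the number of pieces, and let $\chi_p$ indicate that $p$ goes to agent $i$. We must bound
\[
Z=\sup\Big\{\Big|\sum_p(\chi_p-1/M)\ip{e_p}{h}_+\Big|:\ \sum_p|\ip{e_p}{h}|\le1\Big\}.
\]
Let $\xi=\sum_p\varsigma_p\chi_pe_p$ with independent random signs $\varsigma_p$. Symmetrization and the contraction principle~\cite[Theorem 4.12]{lt}, applied to the $1$-Lipschitz map $t\mapsto t_+$, each lose a factor $2$. They give $\E e^{\lambda Z}\le\E\exp(4\lambda\sup_h|\ip{\xi}{h}|)$ for $\lambda>0$, with the supremum over the same set. Since $\ip{\xi}{h}=\sum_p\ip{e_p}{\xi}\ip{e_p}{h}$, this supremum is at most $\max_p|\ip{e_p}{\xi}|$.

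Take $\lambda=1/(320\tau')$. We have $|\ip{e_p}{e_{p'}}|\le\tau'$ and $\sum_{p'}\ip{e_p}{e_{p'}}^2\le\tau'$. Using $\cosh t\le1+t^2$ for $|t|\le1$, we get $\E e^{\lambda Z}\le2n'\exp(16\lambda^2\tau'/M)$. Therefore
\[
\Pr[Z>1/(10M)]\le2n'\exp\big(-1/(6400M\tau')\big)=2n'e^{-\Omega(CL)}.\qedhere
\]
\end{proof}

\subsection{Completing the Pieces to a Feasible Point}

Let $X_i$ be the set of arms of which agent $i$ holds a piece, and let $d_i(x)=\frac M{14n}\frac{k_i(x)}{k(x)}w(x)$ for $x\in X$. Agent $i$ knows $c$ on $B\cup X_i$. It takes $q_i$ to be a solution of
\[
\min\{\ip{c}{q}:\ \Phi q=b,\ q\ge d_i,\ q=0\text{ outside }B\cup X_i\}.
\]
The dual program maximizes $\ip{d_i}{g_v}-\ip{b}{v}$ subject to $g_v\ge0$ on $B\cup X_i$. The point $v=0$ is dual feasible. So item 3 follows from strong duality once we show that the dual value is at most $10$.

Consider first a dual feasible $v$ with $\ip{b}{v}\le1$ and $\|v\|\le\Lambda$, so that $v\in K_B$. Let $E=\sum_xw(x)|g_v(x)|$, including the dummy arm. Agent $i$ holds no piece on which $g_v$ is negative. So Lemma~\ref{split} with $h=-(v,1)$ gives $\sum_xw(x)(-g_v(x))_+\le E/10$, that is, $\ip{w}{g_v}\ge0.8E$. By~\eqref{helper},
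\[
E\le12.5\,n\qquad\text{and}\qquad-\ip{b}{v}\le9.
\]
Lemma~\ref{split} with $h=(v,1)$ now gives $\ip{d_i}{g_v}\le\frac M{14n}\cdot\frac{1.1E}M\le1$. So the dual objective at $v$ is at most $10$.

The bound on $E$ also gives $\|v\|=\|g_v-c\|\le12.5\,n/\min_xw(x)+\|c\|$. Our a priori bounds on $w$ and $c$ do not involve $\Lambda$, so we may choose $\Lambda$ to be at least twice this. The dual feasible points with $\ip{b}{v}\le1$ form a convex set that contains $0$ and has no point of norm $\Lambda$. Hence all of them were covered above.

Finally, let $v$ be dual feasible with $\ip{b}{v}=t>1$. As $c\ge0$, the point $v/t$ is dual feasible and $g_v\le t\,g_{v/t}$. So the objective at $v$ is at most $t-t=0$. This completes the proof of Lemma~\ref{design}.\qed

\section{Proof of Theorem~\ref{t1}}\label{a:t1}

We analyze DEP in a form that also covers MDPs. Write $z(q)=\eps+\ip{q}{\hD}$. The invariant at the start of a phase is
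\begin{equation}\label{inv}
\ip{q}{|\hD-\Delta_V|}\le z(q)/4\quad\text{for all }q\in\cP,\qquad\min_{q\in\cP}\ip{q}{\hD}\le\eps.
\end{equation}
We use three properties of the environment.
\begin{description}
\item[(P1)] $\Delta_0\le0$. Each $q\in\cP$ has a value $\val(q)\in[0,m]$ and a vector $q^\circ$ with $q\le q^\circ\le2q$, such that $\ip{b}{V}-\val(q)=\ip{q^\circ}{\Delta_V}$ for all $V$.
\item[(P2)] $\ip{q}{|\Delta_{V+v}-\Delta_V-\Phi^\top v|}\le\ip{q}{|\Phi^\top v|}/100$ for all $q\in\cP$ and all $V,v$.
\item[(P3)] In a complete phase in which~\eqref{inv} holds and \texttt{Design} succeeds, w.h.p.\ all quotas are met and $\ip{q}{|y-\Delta_V|}\le z(q)/100$ for all $q\in\cP$.
\end{description}

We first record some consequences of~\eqref{inv}. With (P1) it gives $z(q)/2-\eps\le\ip{b}{V}-\val(q)\le3z(q)$. Since $z\ge\eps$ everywhere, $z\le2\eps$ somewhere, and $\eps\le4m$, we get
\begin{equation}\label{gap}
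\max_{q'\in\cP}\val(q')-\val(q)\le4z(q),\qquad z(q)\le14\eps+2m\le58m.
\end{equation}
By regularity, all entries of $\hD$ and $\Delta_V$ are then $O(m/\beta)$. Let $n(x)=k(x)\nu(x)\ge Nw(x)$ be the number of observations behind $y(x)$. We have $\ip{c}{q}\le z(q)/\eps$, so item 1 of Lemma~\ref{design} and regularity give
\begin{equation}\label{kappa}
\kappa(q):=\sum_x\frac{q(x)}{n(x)}\le\frac{2Jz(q)}{\eps N},\qquad\frac{Nw(x)}{k(x)}\ge\frac{\Gamma\beta}{116\,Jm\,k(x)}.
\end{equation}
When $Nw(x)/k(x)\ge1$, item 3 gives
\begin{equation}\label{quota}
\lceil56nN/M\rceil\,q_i(x)\ge2\nu(x)k_i(x).
\end{equation}

\begin{lemma}\label{phases}
Let $\cP$ be regular, assume (P1)--(P3), and let $4mM\le\Gamma\le e^{O(L)}$. Then DEP sends $O(MDL^4)$ packets. W.h.p., the sum of $\max_{q}\val(q)-\val(q_i)$ over all agents and rounds is $O(\sigma\sqrt{nMTL^3}+n\Gamma L)$.
\end{lemma}
\begin{proof}
\textbf{Communication:} A phase lasts at least $1/(M\eps^2)$ rounds. So there are $O(L)$ phases, $\eps\ge e^{-O(L)}$ throughout, and all transmitted numbers have $O(L)$ bits. Each phase costs $O(MDL^3)$ by Lemmas~\ref{design} and~\ref{plan}.

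\textbf{Independence:} Lemma~\ref{design} needs $c$ to be independent of the owners. Give each triple (phase, arm, piece index) its own independent tape of environment randomness, from which the observations credited to that piece are generated. In the \emph{ideal run}, every piece reads the first $\nu(x)$ observations from its tape, whatever the agents play. All of $c,w,k,y,V$ in the ideal run are functions of the tapes and of public coins other than those that assign owners and pieces. So Lemma~\ref{design} applies to each phase of the ideal run. The true run agrees with the ideal run until a quota is missed, which by (P3) does not happen w.h.p.

\textbf{Invariant:} Initially $\ip{q}{|\Delta_0|}\le\val(q)\le m=\eps/4$ by (P1). Suppose~\eqref{inv} holds, and write $z=z(q)$ and $z'=\eps/2+\ip{q}{\hD'}$. By (P3), $\ip{q}{|y-\hD|}\le0.26z$. Hence $\ip{q}{y}\ge0.74z-\eps$ and $\ip{q}{|y|}\le1.26z$. A point $q_0$ with $\ip{q_0}{\hD}\le\eps$ has $\ip{q_0}{y}\le1.52\eps$. Therefore
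\[
\ip{q}{\hD'}\ge\ip{q-q_0}{\hD'}=\ip{q-q_0}{y}\ge0.74z-2.52\eps,
\]
which gives $z\le7z'$. Since $\Phi^\top v=\hD'-y$, properties (P2) and (P3) yield
\[
\ip{q}{|\hD'-\Delta_{V+v}|}\le\frac z{100}+\frac{z'+1.26z}{100}\le\frac{z'}4.
\]
Step 4 ensures the second part of~\eqref{inv}.

\textbf{Regret:} By item 3, $z(q_i)\le11\eps$, so by~\eqref{gap} each play loses at most $44\eps$. A phase has at most $\min\{57nN,MT\}$ plays. It therefore contributes $O(\min\{n\sigma^2L^3/\eps,\ \eps MT\}+n\Gamma)$. Summing over the geometric sequence of values of $\eps$ proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
(P1) holds with $\val(q)=\ip{q}{\theta}$ and $q^\circ=q$. In (P2) the left side is zero. For (P3), the choice of $\Gamma$, the bound $k(x)=O(MDL)$ and~\eqref{kappa} give $Nw(x)/k(x)=\Omega(CL)$. So by~\eqref{quota} and Chernoff's bound all quotas are met w.h.p. By Hoeffding's inequality applied to the tapes, w.h.p.\ $|y(x)-\Delta_V(x)|\le O(\sqrt{L/n(x)})+3\eta$ for all $x$. By Cauchy--Schwarz and~\eqref{kappa},
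\[
\ip{q}{|y-\Delta_V|}\le O\big(\sqrt{mL\kappa(q)}\big)+3m\eta\le\frac{\sqrt{\eps z(q)}}{200}+\frac{3\eps}{1000}\le\frac{z(q)}{100}.
\]
Lemma~\ref{phases} gives the theorem, since the failure events add $O(1)$ to the regret.
\end{proof}

\section{Proof of Theorem~\ref{t3}}\label{a:t3}

In this appendix $\poly$ means $\poly(M,S,A,H,L)$. If $T$ is less than the length of Stage 1, which is $\poly$, there is nothing to prove.

\subsection{Preliminaries}

From any state and under any policy, an episode ends within $2H$ steps with probability at least $1/2$. So w.h.p.\ it ends within $\bar H=O(HL)$ steps. Theorem~1 of~\cite{jin} concerns MDPs with horizon $\bar H$, deterministic rewards in $[0,1]$ and arbitrary initial states. It gives an algorithm whose regret over $j$ episodes is $O\big(\sqrt{\bar H^5SAj\log(SA\bar Hj/\delta)}\big)$ with probability $1-\delta$. Run it on the first $\bar H$ steps of each episode, with its logarithmic factor fixed at $\Theta(L)$. A union bound over $j$ and Azuma's inequality give the following.

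\begin{fact}\label{learner}
There are a single-agent learner and a number $\Psi=\poly(S,A,H,L)$ with this property. Let the learner be started from states $s^{(1)},s^{(2)},\dots$, and let its return $Y_l$ be the reward in the first $\bar H$ steps of its $l$-th episode. Then w.h.p.\ $\big|\sum_{l\le j}(Y_l-V^*(s^{(l)}))\big|\le\Psi\sqrt j$ for all $j\le HT$.
\end{fact}

\begin{lemma}\label{green}
Fix a stationary policy.
\begin{enumerate}
\item For any kernel $P'\le P$, let $q_s$ be the occupancy when starting from $s$, let $q=q_{s_1}$, and let $q(s)=\sum_aq(s,a)$. Then $\sum_sq(s)q_s\le SH\,q$.
\item If $\tilde P\le P^\circ\le(1+\frac1{100SH})\tilde P$ and $P^\circ\le P$, then the occupancies $q$ under $\tilde P$ and $q^\circ$ under $P^\circ$ satisfy $q\le q^\circ\le2q$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. State $s$ is reached with probability at least $q(s)/H$, so $q\ge q(s)q_s/H$. Sum over $s$.

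2. The resolvent identity reads $q^\circ-q=\sum_s\big[\sum_xq(x)(P^\circ-\tilde P)(s|x)\big]q^\circ_s$. So $q\le q^\circ$, and the bracket is at most $q^\circ(s)/(100SH)$. By part 1, $q^\circ-q\le q^\circ/100$.
\end{proof}

\subsection{Stage 1: A Common Model}

\begin{lemma}\label{model}
Let $1/\poly\le\beta\le1/4$. After $\poly$ rounds and $O(MS)$ packets, w.h.p.\ all agents hold the same set $W\ni s_1$ and the same kernel $\tilde P$ on $W$, with the following properties. Let $P^\circ$ be the restriction of $P$ to the kept transitions.
\begin{enumerate}
\item $\tilde P\le P^\circ\le(1+\frac1{100SH})\tilde P$.
\item Every pair at a state of $W$ has occupancy at least $\beta$ under $\tilde P$ for some policy.
\item Under any policy, an episode exits with probability at most $p:=8SH\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\omega=\beta/(200SH)$ and $\zeta=\omega/(5(S^2A+1))$.

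\textbf{Exploration:} For each pair $x$, each agent runs the learner for $n_1$ episodes with reward $1$ at $x$ and $0$ elsewhere. If $n_1\ge(\Psi/\beta)^2$, its average return is within $\beta$ of the largest occupancy of $x$. Agent 1 broadcasts the set $W_0$ of states all of whose pairs had average return at least $3\beta$. A state outside $W_0$ has a pair whose largest occupancy is below $4\beta$, so every policy reaches that state with probability below $4\beta$. For each pair at a state of $W_0$, every agent has at least $\beta n_1$ samples. For a large enough $n_1=\poly$, w.h.p.\ the first $\lceil\beta n_1\rceil$ of them estimate all its transition probabilities to within $\zeta$.

\textbf{Agreement:} Consider the grids $5\zeta j+\omega\mathbb Z$ for $j=0,\dots,S^2A$. Each of the at most $S^2A$ estimates of agent 1 is within $2\zeta$ of at most one grid. Agent 1 broadcasts the index of a grid that is more than $2\zeta$ from all of them. Any other agent's estimates are within $2\zeta$ of those of agent 1. So when the agents round down to this grid and subtract $\zeta$, they all get the same numbers, and each number lies in $[P(s'|x)-2\omega,\,P(s'|x)]$. Let $\tilde P(s'|x)$ be this number if it is at least $\beta$ and $s'\in W_0$, and $0$ otherwise. Property 1 follows. A discarded transition between states of $W_0$ has probability less than $2\beta$. At this point, the exit probability is therefore at most $4\beta S+2\beta SH$.

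\textbf{Pruning:} While some state has a pair whose largest occupancy under the current $\tilde P$ is below $\beta$, delete that state and all transitions into it. This needs no communication and never deletes $s_1$. It ends with a set $W$ that has property 2. By Lemma~\ref{green}, when a state is deleted, no policy reaches it along the currently kept transitions with probability $2\beta$ or more. Charge each trajectory that exits only because of pruning to the earliest-deleted state that it visits. This shows that pruning adds at most $2\beta S$ to the exit probability.
\end{proof}

By item 2 of Lemma~\ref{design}, Stage 2 uses at most $\ell=O(L(SA+MSL))$ learners, and this bound does not depend on $\beta$. We choose $\beta$ so that $p=1/(\ell\Psi^2)$, and condition on the success of Stage 1. The polytope~\eqref{occ} is then regular.

\subsection{Stage 2}

Let $r^\circ(x)=r(x)+\sum_{s'}(P-P^\circ)(s'|x)V^*(s')$. The MDP $(P^\circ,r^\circ)$ on $W$ pays the optimal value at an exit and then stops. Its optimal value function is $V^*$, since $V^*$ solves its Bellman equation. For $q\in\cP$ with policy $\pi$, let $q^\circ$ and $V^\pi\in[0,H]^W$ be the occupancy and the value function of $\pi$ in this MDP. Define $\val(q)=V^\pi(s_1)$, and for $x=(s,a)$ let
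\[
\Delta_V(x)=V(s)-r^\circ(x)-(P^\circ V)(x).
\]

\paragraph{Property (P1).} Telescoping gives $V(s)-V^\pi(s)=\ip{q^\circ_s}{\Delta_V}$ for each $s\in W$. Lemma~\ref{green} gives $q\le q^\circ\le2q$, and $\Delta_0=-r^\circ\le0$.

\paragraph{Property (P2).} We have $\Delta_{V+v}-\Delta_V-\Phi^\top v=(\tilde P-P^\circ)v$. Telescoping under $\tilde P$ gives $v(s)=\ip{q_s}{\Phi^\top v}$. By Lemma~\ref{green},
\[
\ip{q}{|(\tilde P-P^\circ)v|}\le\frac{\ip{q}{\tilde P|v|}}{100SH}\le\frac{\sum_sq(s)|v(s)|}{100SH}\le\frac{\ip{q}{|\Phi^\top v|}}{100}.
\]

\paragraph{Property (P3), quotas.} In one episode, the number $Z$ of plays of $x$ before an exit has $\E Z=q_i^\circ(x)\ge q_i(x)$ and $\E Z^2\le2H\,\E Z$. A sum of independent nonnegative variables falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum\E Z^2))$~\cite{maurer}. By~\eqref{quota}, an agent therefore misses its quota for $x$ with probability at most $\exp(-\nu(x)/(8H))$. By~\eqref{kappa}, $\nu(x)\ge CHL$ if $\Gamma=\poly$ is large enough.

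\paragraph{Property (P3), estimation.} Fix $q$ with policy $\pi$ and write $z=z(q)$. By~\eqref{inv}, $\ip{q^\circ}{|\Delta_V|}\le3z$. So Lemma~\ref{green} gives
\begin{equation}\label{l1}
\sum_sq^\circ(s)\,|V(s)-V^\pi(s)|\le3SHz.
\end{equation}
Applying this to the policies in property 2 of Lemma~\ref{model}, and using $z\le58H$, shows that $\|V\|_\infty\le\poly$.

For $f\in\R^W$, let $Y^f$ equal $f(s')$ after a kept transition, $V^*(s')$ after an exit, and $0$ if the episode ends. Write $\E_x$ and $\Var_x$ for moments after a play of $x$. An episode has at most one exit, so
\[
\sum_xq^\circ(x)\,\E_x\big[(Y^{V^\pi})^2\big]\le\sum_sq^\circ(s)V^\pi(s)^2+H^2.
\]
The number $\sum_a\pi(a|s)\E_{(s,a)}Y^{V^\pi}$ lies in $[0,H]$ and is within $1$ of $V^\pi(s)$. By Jensen's inequality, $\sum_a\pi(a|s)(\E_{(s,a)}Y^{V^\pi})^2\ge V^\pi(s)^2-2H$. Subtracting, we get $\sum_xq^\circ(x)\Var_x(Y^{V^\pi})\le3H^2$. Together with~\eqref{l1},
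\begin{equation}\label{var}
\sum_xq^\circ(x)\Var_x(Y^V)\le6H^2+2\sum_sq^\circ(s)(V(s)-V^\pi(s))^2\le6H^2+\poly\cdot z.
\end{equation}

If the learners' returns were replaced by $V^*(s')$, the $n(x)$ observations on the tapes of $x$ would be independent copies of $V(s)-r(x)-Y^V$. They have mean $\Delta_V(x)$ and are bounded by $\poly$, so Bernstein's inequality applies. Let $\rho(x)$ be the probability that a play of $x$ exits. W.h.p.\ these observations contain at most $2n(x)\rho(x)+O(L)$ exits, which are spread over $k(x)\le\ell$ learners. By Fact~\ref{learner}, the replacement changes their sum by at most $\Psi\sqrt{\ell(2n(x)\rho(x)+O(L))}$. Hence w.h.p., for all $x$,
\[
|y(x)-\Delta_V(x)|\le O\left(\sqrt{\frac{L\Var_x(Y^V)+\ell\Psi^2\rho(x)}{n(x)}}\right)+\frac{\poly}{n(x)}+3\eta.
\]
This event does not involve $q$. We have $q\le q^\circ$ and $\ip{q^\circ}{\rho}\le p=1/(\ell\Psi^2)$. So Cauchy--Schwarz and~\eqref{var} give, for every $q\in\cP$,
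\[
\ip{q}{|y-\Delta_V|}\le O\big(\sqrt{LH^2\kappa(q)}\big)+\sqrt{\poly\cdot z\,\kappa(q)}+\poly\cdot\kappa(q)+\frac{3\eps}{1000}.
\]
The polynomials here do not depend on $\Gamma$. By~\eqref{kappa} and $N\ge CH^2L^3/\eps^2$, the first term is at most $\sqrt{\eps z}/200$. By~\eqref{kappa} and $N\ge\Gamma/\eps$, we have $\kappa(q)\le2Jz/\Gamma$. So for a large enough $\Gamma=\poly$ the next two terms sum to at most $z/500$. The total is at most $z/100$, which proves (P3).

\paragraph{Conclusion.} The expected regret of an episode is $V^*(s_1)-\val(q_i)$, plus the expected shortfall relative to $V^*(s')$ after an exit. By Lemma~\ref{phases}, the first parts sum to $O(H\sqrt{SAMTL^3})+\poly$. If there are $j$ exits in total, then by Fact~\ref{learner} the shortfalls sum to at most $\Psi\sqrt{\ell j}$ w.h.p. Since $\E j\le pMT$, this adds at most $\sqrt{MT}$. Stage 1 adds $\poly$, and the failure events add $O(1)$. The communication cost is $O(MS)+O(MSL^4)$.\qed

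\section{Proofs of Theorems~\ref{t2} and~\ref{t4}}\label{a:low}

Both theorems use families of the following form. There are $d$ \emph{sites}, and the instance is determined by a uniformly random $Z\in[K]^d$, where $K\ge2$. At each visit to site $j$ an agent makes a choice $a\in[K]$. The outcome has law $P_1$ if $a=Z_j$ and law $P_0$ otherwise, where $\mathrm{KL}(P_1\|P_0)\le\iota$. Nothing else in the environment depends on $Z$. Each wrong choice adds at least $\Delta$ to the regret. The number $N_j$ of visits of an agent to site $j$ satisfies $\Pr[|N_j-\bar N_j|>\bar N_j/8]\le1/16$ under every policy, for fixed numbers $\bar N_j\in[N,2N]$ with $N\ge2K$.

\begin{lemma}\label{low}
Suppose $\iota N/K\le1/400$. If a protocol has expected communication cost at most $c_0Md/L$, then its regret, averaged over $Z$, is at least $M\Delta dN/256$.
\end{lemma}
\begin{proof}
At least $M/2$ agents receive at most $2c_0d/L$ packets in expectation. Fix one of them. Let $u_j=\lceil1.5\bar N_j/K\rceil\le4N/K$. Say that a choice is \emph{tested} at site $j$ once the agent has made it $u_j$ times there. Let $I_j$ indicate that $Z_j$ is among the first $\lfloor3K/4\rfloor$ choices tested at $j$.

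Let $\mathbb P$ be the joint law of $Z$ and the agent's view, which consists of the public and its private coins, its choices, its outcomes and its incoming packets. Define $\mathbb Q$ by two changes. First, the first $u_j$ uses of $Z_j$ at site $j$ have outcome law $P_0$. Second, the incoming packets are independent noise: before each round their number is geometric with ratio $1/(200T)$, and their contents are uniform. The agent's behavior is extended arbitrarily to inputs that the protocol cannot produce.

Under $\mathbb P$, any list of packets has conditional probability at most $1$. So the chain rule gives
\[
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\iota\sum_ju_j+0.006+O(L)\cdot\frac{2c_0d}L\le\frac d{32}
\]
for small $c_0$. This also accounts for information carried by the timing of packets.

Under $\mathbb Q$, the view depends on $Z$ only through the answers to the questions ``is $a=Z_j$?'', asked when $a$ becomes tested at $j$. Given the past, and given that the earlier answers at $j$ were negative, the $l$-th question at $j$ has a positive answer with probability $1/(K-l+1)$. So the answers can be generated from $d$ independent uniform ranks in $[K]$, and $\sum_jI_j$ is dominated by a $\mathrm{Binomial}(d,3/4)$ variable. By the Donsker--Varadhan inequality and Hoeffding's lemma,
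\[
\frac12\,\E_{\mathbb P}\sum_jI_j\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\E_{\mathbb Q}\,e^{\sum_jI_j/2}\le\frac d{32}+\frac{3d}8+\frac d{32}=\frac{7d}{16}.
\]
So in expectation at least $d/8-d/16=d/16$ sites have $I_j=0$ and $|N_j-\bar N_j|\le\bar N_j/8$. At such a site at most $N_j/u_j\le3K/4$ choices are tested, so $Z_j$ is not tested. It is thus chosen fewer than $1.5\bar N_j/K\le3\bar N_j/4$ times, and at least $N/8$ choices are wrong. The agent's regret is at least $\Delta dN/128$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The sites are the $D$ groups, and $N=T$. Rewards are Bernoulli, with mean $1/2+\Delta$ for arm $Z_j$ of group $j$ and mean $1/2$ otherwise. We may take $\iota=4\Delta^2$. With $\Delta=\sqrt{K/(1600T)}$, Lemma~\ref{low} gives regret $\Omega(MD\sqrt{KT})=\Omega(M\sqrt{mnT})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
The states are $s_1$, an absorbing good state with reward $1$, an absorbing bad state, and the remaining \emph{live} states. All other rewards are $0$. If the episode continues, $s_1$ leads to a uniform live state, and a live state leads to the good state with probability $(1+\xi e)/(2H)$, to the bad state with probability $(1-\xi e)/(2H)$, and otherwise to a uniform live state. Here $e=1$ if the agent is at a site $j$ and plays $Z_j$, and $e=0$ otherwise. We take $K=A$.

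In the discounted case the sites are the $S-3$ live states. In the finite-horizon case they are the $S_0-3$ live states at each of the steps $2,\dots,\lfloor H/2\rfloor$. In both cases $d=\Theta(S)$, and the law of the visits to live states does not depend on the policy. The means $\bar N_j$ lie in $[N,2N]$ for some $N=\Theta(TH/d)$, and $\Var(N_j)\le2H\bar N_j$. So for $T\ge CSA$ we have $N\ge2A$, and Chebyshev's inequality gives the required concentration.

A wrong action at a site has $V^*-Q^*\ge\xi/4$, and the regret is the expected sum of these gaps. Bounding the KL divergence by the $\chi^2$ divergence, we may take $\iota=\xi^2/H$. Choose $\xi^2=HA/(400N)=\Theta(SA/T)$, which is at most $1$. Lemma~\ref{low} gives regret $\Omega(M\xi TH)=\Omega(MH\sqrt{SAT})$.
\end{proof}

\end{document}
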